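# A Descent Framework with a Fixed Merit Function for the Lipschitz Monotone Variational Inequality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Florian and Marcotte proved that descent on a regularized gap function solves a variational inequality when the feasible set is compact and the Jacobian of the mapping is positive definite. We show that monotonicity suffices if the regularizing term is chosen differently. We characterize the terms for which, for every continuously differentiable monotone mapping, all stationary points of the gap function are solutions, and we give an explicit one.

With this term kept fixed, the original iteration converges to a solution for every Lipschitz monotone mapping on a closed convex set, provided that a solution exists. The gap function is $O(1/l)$ after $l$ iterations. A corrected direction, which needs only local Lipschitz continuity, gives $O(1/l^2)$. No deterministic method based on values of the mapping improves this order uniformly in the dimension. On compact sets the order survives when the subproblems are solved with errors $O(1/l^3)$.

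**Keywords:** Variational Inequality Problem, Descent Methods, Gap Functions, Complexity.

**Résumé**

Un choix convenable du terme de régularisation permet de résoudre, par descente sur une seule fonction d'écart, toute inégalité variationnelle monotone et lipschitzienne qui admet une solution. Avec une direction corrigée, cette fonction décroît en $O(1/l^2)$. Cet ordre est optimal, en grande dimension, pour les méthodes déterministes qui n'utilisent que les valeurs de l'application.

**Mots-clés:** Inégalité variationnelle, Méthodes de descente, Fonctions d'écart, Complexité.

## 1 Introduction

Given a nonempty closed convex set $\Omega\subset R^m$ and a mapping $s:\Omega\to R^m$, the variational inequality problem asks for $v\in\Omega$ such that

$$(VIP)\qquad s(v)^T(u-v)\ge 0\quad\text{for all } u\in\Omega. \tag{1}$$

When $s$ is the gradient of a convex function, that function measures the progress of an algorithm. Network equilibrium models with asymmetric costs offer no such function. Two lines of work address this difficulty.

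The first builds a merit function. Extending a construction of Fukushima (1992), Wu, Florian and Marcotte (1990) take a proximity function $\phi$ and a number $\alpha>0$, and set

$$f(v)=\max_{u\in\Omega}\Big\{-s(v)^T(u-v)-\frac1\alpha\phi(u,v)\Big\}. \tag{2}$$

With $H(v)$ denoting the maximizer, their iteration is

$$v^{l+1}=v^l+\tau_l(H(v^l)-v^l),\qquad \tau_l\in\arg\min_{0\le\tau\le1}f\big(v^l+\tau(H(v^l)-v^l)\big). \tag{3}$$

Their main result (Proposition 3.10) states that (3) converges if $\Omega$ is compact, $s$ is continuously differentiable, $\nabla s$ is positive definite, and $\phi$ satisfies a condition such as $\nabla_u\phi=-\nabla_v\phi$. Larsson and Patriksson (1994) and Zhu and Marcotte (1994) broaden the framework.

For the usual $\phi$, monotonicity cannot replace positive definiteness. Take $\phi=\frac12\|u-v\|^2$ and $\alpha=1$, and let $s$ be the rotation by a right angle on the unit disc. For $\|v^0\|\le\frac12$ the function minimized in (3) is $\frac12(1+\tau^2)\|v^0\|^2$, so the iteration never moves.

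Marcotte (1985) treats monotone problems on compact sets through the nondifferentiable gap function ($\alpha=\infty$). Methods for monotone problems that use a regularized gap function change it during the run, by updating its parameters or by perturbing $s$. See Zhu and Marcotte (1993), Solodov and Tseng (2000), Panicucci, Pappalardo and Passacantando (2009), and Bigi and Passacantando (2015). The third of these is closest to our setting, since it covers locally Lipschitz monotone mappings on bounded sets. Zhao, Zhu and Zhang (2025) identify classes of nonmonotone problems that are solvable by gradient steps on a gap function. Pappalardo, Mastroeni and Passacantando (2016) survey the area.

The second line of work does not require descent of a merit function. It includes the extragradient method of Korpelevich (1976) and the anchored methods derived from Halpern (1967). The latter reach the optimal order $O(1/l^2)$ for the squared residual (Yoon and Ryu, 2021; Cai, Oikonomou and Zheng, 2024). Suh, Park and Ryu (2023) let the anchoring weight depend on the current state.

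In this paper we keep $\alpha$ and $f$ fixed, and use

$$\phi(u,v)=\frac12\|u-v\|^2+\|u-v\|\,b(v)^T(u-v),\qquad b(v)=\frac{v-a}{6\sqrt{R^2+\|v-a\|^2}}, \tag{4}$$

where the point $a$ and the number $R>0$ are arbitrary. For monotone $s$ we prove three main results.

1) If $s$ is continuously differentiable, then so is $f$, and every stationary point of $f$ on $\Omega$ solves (1). Theorem 3.1 determines exactly which $\phi$ have this property.

2) If $s$ is Lipschitz and (1) has a solution, the whole sequence (3) converges to a solution, and $f(v^l)=O(1/l)$ (Theorem 3.2). Positive definiteness, compactness and differentiability are all removed.

3) If $s$ is locally Lipschitz and (1) has a solution, a corrected direction gives convergence with $f(v^l)=O(1/l^2)$ (Theorem 4.1). This order is optimal for deterministic methods in high dimension (Proposition 4.3).

The order in 3) equals that of the anchored methods. To our knowledge, what is new is a differentiable function of the form (2) with property 1), and the attainment of this order by descent on a single such function.

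Section 2 fixes the notation. Section 3 studies the formulation and the iteration (3). Section 4 gives further realizations, including the optimal method and an unconstrained merit function. Section 5 deals with inexact subproblems, and Section 6 concludes.

## 2 Definitions and assumptions

The norm is Euclidean, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. Throughout, $s$ is continuous and satisfies

$$(s(v')-s(v))^T(v'-v)\ge\mu\|v'-v\|^2\quad\text{for all }v,v'\in\Omega \tag{5}$$

with $\mu\ge0$. Thus $s$ is monotone, and it is strongly monotone if $\mu>0$. The solution set $S$ of (1) is then closed and convex. We call $s$ locally Lipschitz if it is Lipschitz on every compact subset of $\Omega$.

A *proximity function* is a function $\phi$, continuously differentiable near $\Omega\times\Omega$, such that:

- $\phi(v,v)=0$ and $\nabla_u\phi(v,v)=0$ for all $v\in\Omega$;
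- $\phi(\cdot,v)$ is strongly convex on $\Omega$, uniformly in $v$.

We take $0<\alpha<\infty$. Replacing $(s,\alpha)$ by $(\alpha s,1)$ leaves $H$ unchanged and multiplies $f$ by $\alpha$. We therefore set $\alpha=1$, except in the statement of Proposition 4.2 and in Proposition 4.3.

For $v\in\Omega$ let

$$d(v)=H(v)-v,\qquad n(v)=s(v)+\nabla_u\phi(H(v),v),\qquad \sigma(v)=-n(v)^Td(v).$$

The optimality condition of the subproblem in (2) is

$$n(v)^T(x-H(v))\ge0\quad\text{for all }x\in\Omega. \tag{6}$$

In particular $\sigma(v)\ge0$.

We recall some basic facts from Wu, Florian and Marcotte (1990). The objective in (2) is strongly concave and vanishes at $u=v$. Hence $H$ and $f$ are continuous, $f\ge0$, and $f(v)=0$ if and only if $d(v)=0$. By (6), this happens if and only if $v\in S$. When $s$ is continuously differentiable, the theorem of Danskin (1966) gives

$$\nabla f(v)=s(v)-\nabla s(v)^Td(v)-\nabla_v\phi(H(v),v). \tag{7}$$

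A point $v\in\Omega$ is *stationary* if $\nabla f(v)^T(x-v)\ge0$ for all $x\in\Omega$.

We write $f_l=f(v^l)$. In the exact methods we stop if an iterate lies in $S$, and the proofs assume that this does not occur.

## 3 An equivalent optimization formulation for monotone mappings

In this section we first determine which proximity functions suit monotone problems. We then establish the estimates on which all our convergence results rest. Define

$$\Theta(u,v)=\big(\nabla_u\phi(u,v)+\nabla_v\phi(u,v)\big)^T(u-v).$$

**Theorem 3.1** *For a proximity function $\phi$, the following are equivalent.*

*1) For every continuously differentiable monotone $s$, every stationary point of $f$ solves (1).*

*2) The same holds for every affine monotone $s$.*

*3) We have*

$$\Theta(u,v)>0\quad\text{for all }u\ne v\text{ in }\Omega. \tag{8}$$

**Proof.** 3) $\Rightarrow$ 1). With $d=d(v)$, formula (7) gives

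$$\nabla f(v)^Td=-\sigma(v)-d^T\nabla s(v)d-\Theta(H(v),v). \tag{9}$$

This is negative unless $d=0$.

1) $\Rightarrow$ 2) is immediate.

2) $\Rightarrow$ 3). Suppose that $\Theta(u,v)\le0$ for some $u\neq v$. Put $d=u-v$ and $y=-\nabla_u\phi(u,v)-\nabla_v\phi(u,v)$, so that $y^Td\ge0$. Define

$$A^T=\frac{(y^Td)I+yd^T-dy^T}{\|d\|^2},\qquad s(x)=A(x-v)-\nabla_u\phi(u,v).$$

Then $s$ is monotone and $A^Td=y$. By (6), $H(v)=u$, so $v\notin S$. By (7), $\nabla f(v)=y-A^Td=0$. This contradicts 2). □

The computation (9) is the one made by Wu, Florian and Marcotte. Its analogue for equilibrium problems appears in Mastroeni (2003), and Bigi, Castellani and Pappalardo (2009) use the weak inequality $\Theta\ge0$. Here the strict sign comes from $\phi$ alone.

If $\Omega$ is not a single point, none of the following customary choices satisfies (8).

- If $\nabla_u\phi=-\nabla_v\phi$, then $\Theta=0$.
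- If $\phi(u,v)=\phi(v,u)$, then $\Theta(u,v)=-\Theta(v,u)$.
- If $\phi=\frac12(u-v)^TQ(v)(u-v)$, then $\Theta$ is odd in $u-v$ for fixed $v$.
- If $\phi$ is the Bregman distance of a $C^2$ function $k$, then $\Theta=\int_0^1d^T[\nabla^2k(v+td)-\nabla^2k(v)]d\,dt$ with $d=u-v$. On any segment, this is nonpositive when $v$ maximizes the second derivative of $k$ along the segment.

Condition (8) can nevertheless be met. On a compact set, the polynomial $\|u-v\|^2(\frac12+\epsilon v^T(u-v))$ is a proximity function for small $\epsilon>0$, and it has $\Theta=\epsilon\|u-v\|^4$.

**Proposition 3.1** *Assume that $\Omega$ is compact, $s$ is continuously differentiable and monotone, and (8) holds. Then every limit point of (3) solves (1).*

**Proof.** Let $\bar v$ be a limit point, so that $f_l$ decreases to $f(\bar v)$. If $d(\bar v)\ne0$, then (9) gives $\tau\in(0,1]$ with $f(\bar v+\tau d(\bar v))<f(\bar v)$. By continuity, $f_{l+1}<f(\bar v)$ whenever $v^l$ is close enough to $\bar v$. This is impossible. □

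To obtain rates and to allow unbounded sets, we use the function (4) from now on. It is continuously differentiable, although in general not twice differentiable where $u=v$. Write

$$\psi(d,v)=\tfrac12\|d\|^2+\|d\|\,b(v)^Td,\qquad p(d,v)=\nabla_d\psi(d,v),\qquad \rho(r)=\frac{6(R^2+r^2)^{3/2}}{R^2}.$$

Thus $\phi(u,v)=\psi(u-v,v)$. Note that $\rho(r)\ge r$.

**Proposition 3.2** *The function (4) is a proximity function and satisfies (8). The mapping $p(\cdot,v)$ is strongly monotone with modulus $\frac12$ and Lipschitz with constant $2$. Moreover, $p(d,v)^Td=2\psi(d,v)$, and*

$$p(d,v)=\lambda d+\|d\|b(v)\quad\text{for some }\lambda\in[\tfrac56,\tfrac76], \tag{10}$$

$$\tfrac14\|q-d\|^2\le\psi(q,v)+\psi(d,v)-p(d,v)^Tq\le\|q-d\|^2, \tag{11}$$

$$\|p(d,v')-p(d,v)\|\le\|d\|\,\|v'-v\|/R, \tag{12}$$

$$\psi(d,v+td)-\psi(d,v)\ge t\|d\|^3/\rho(r)\quad\text{if } t\ge0\text{ and } v,\,v+td\in B(a,r). \tag{13}$$

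**Proof.** We have $\|b\|\le\frac16$. For $d\ne0$ put $e=d/\|d\|$. The gradient of $\|d\|b^Td$ is $\|d\|b+(b^Te)d$, and it extends continuously by $0$ at $d=0$. This gives (10).

The Hessian of $\|d\|b^Td$ is $(b^Te)(I-ee^T)+be^T+eb^T$, whose norm is at most $\frac12$. So $p(\cdot,v)$ is the identity plus a mapping with Lipschitz constant $\frac12$, which gives the two moduli.

The identity $p^Td=2\psi$ is Euler's relation. By that identity, the middle term of (11) equals $\psi(q,v)-\psi(d,v)-p(d,v)^T(q-d)$, and (11) follows from the two moduli.

The matrix $\nabla b(v)$ is symmetric, with eigenvalues between $1/\rho(\|v-a\|)$ and $1/(6R)$. The upper bound gives (12). The lower bound gives (13), and also (8), since $\Theta=\|d\|\,d^T\nabla b(v)d$ with $d=u-v$. □

Euler's relation shows that $f(v)=\sigma(v)+\psi(d(v),v)$. Omitting the argument $v$, we deduce from (11) that

$$\sigma+\tfrac14\|d\|^2\le f\le\sigma+\|d\|^2. \tag{14}$$

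Hence $f^{3/2}\le\sqrt2\,(\sigma^{3/2}+\|d\|^3)$, and so

$$\rho\sigma+\|d\|^3\ge\tfrac23f^{3/2}\quad\text{whenever }\rho\ge\sqrt f. \tag{15}$$

The function $f$ also controls the natural residual $e=P_\Omega(v-s(v))-v$, where $P_\Omega$ is the projection onto $\Omega$. Indeed $-s(v)^Te\ge\|e\|^2$, so the choice $u=v+e/2$ in (2) gives $f(v)\ge\frac14\|e\|^2$.

**Proposition 3.3** *Let $x,x'\in\Omega$ satisfy $\|s(x')-s(x)\|\le L\|x'-x\|$, and let $\Lambda\ge L+2+\|d(x)\|/R$. Then*

$$\begin{aligned}\|H(x')-H(x)\|&\le2\Lambda\|x'-x\|,\\ (n(x')-n(x))^T(H(x)-H(x'))&\le\tfrac12\Lambda^2\|x'-x\|^2.\end{aligned} \tag{16}$$

**Proof.** Let $u=H(x)$ and $u'=H(x')$. Write

$$n(x')-n(x)=[p(u'-x',x')-p(u-x',x')]+e,$$

where $e=s(x')-s(x)+p(u-x',x')-p(u-x,x)$. Proposition 3.2 gives $\|e\|\le\Lambda\|x'-x\|$. By (6) at both points and the strong monotonicity of $p(\cdot,x')$,

$$0\le(n(x')-n(x))^T(u-u')\le\|e\|\,\|u-u'\|-\tfrac12\|u-u'\|^2\le\tfrac12\|e\|^2 .$$

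Both claims follow. □

The next inequality is the basis of the descent analysis. It allows the subproblem to be solved at a point $w$ other than the current iterate.

**Proposition 3.4** *Let $v,w\in\Omega$ and $0\le\tau<1$. Put $v^+=v+\tau(H(w)-v)$, $q=H(w)-v^+$ and*

$$\Gamma=(s(v^+)-s(v))^Tq+\psi(q,v^+)-\psi(q,v). \tag{17}$$

*If $\|s(v^+)-s(w)\|\le L\|v^+-w\|$ and $\Lambda\ge L+2+\|d(w)\|/R$, then*

$$f(v^+)\le f(v)-\tau\sigma(v)-\Gamma-\tfrac14\|q-d(v)\|^2+\tfrac92\Lambda^2\|v^+-w\|^2. \tag{18}$$

*Independently of these two conditions, if $v,v^+\in B(a,r)$, then*

$$\Gamma\ge\frac{\tau}{1-\tau}\Big(\mu\|q\|^2+\frac{\|q\|^3}{\rho(r)}\Big)\ge0. \tag{19}$$

**Proof.** Let the subscripts $0,1,2$ refer to the points $v,w,v^+$, and let $u_i$ be the corresponding values of $H$. Thus, for example, $p_0=p(d(v),v)$ and $\psi_0=\psi(d(v),v)$. Put $h=\|v^+-w\|$.

By (6) we have $n_1^T(u_1-u_2)\le0$. Together with (16), this gives

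$$n_2^Tq=n_2^T(u_1-u_2)-\sigma_2\le\tfrac12\Lambda^2h^2-\sigma_2.$$

Since $q=(1-\tau)(u_1-v)$, condition (6) also gives

$$n_0^Tq=(1-\tau)\big[n_0^T(u_1-u_0)-\sigma_0\big]\ge-(1-\tau)\sigma_0.$$

Therefore

$$(n_2-n_0)^Tq\le\tfrac12\Lambda^2h^2-\sigma_2+(1-\tau)\sigma_0.$$

Next, $\|q-d_2\|=\|u_1-u_2\|\le2\Lambda h$. The two sides of (11) yield

$$p_2^Tq\ge\psi(q,v^+)+\psi_2-4\Lambda^2h^2,\qquad p_0^Tq\le\psi(q,v)+\psi_0-\tfrac14\|q-d_0\|^2.$$

As $n_i=s_i+p_i$, it follows that

$$(n_2-n_0)^Tq\ge\Gamma+\psi_2-\psi_0+\tfrac14\|q-d_0\|^2-4\Lambda^2h^2.$$

Comparing the two bounds and using $f=\sigma+\psi$ proves (18).

Finally $v^+=v+\frac{\tau}{1-\tau}q$, so (19) follows from (5) and (13). □

The level sets of $f$ need not be bounded. The iterates are controlled instead by the term $\|d\|b(v)$ in (10), which pulls them towards $a$. The last part of the next proof adapts the usual convergence argument for Halpern's iteration.

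**Proposition 3.5** *Assume that $S\neq\emptyset$, and let $v^*$ be the point of $S$ nearest to $a$. Let $v^0\in\Omega$ and*

$$w^l=v^l+t_ld(v^l),\qquad v^{l+1}=v^l+\tau_l(H(w^l)-v^l),$$

*with $t_l\in[0,\frac12]$ and $\tau_l\in[0,1]$. Suppose that $f_l$ is nonincreasing and that, for some $K\ge0$ and all $l$,*

$$\begin{aligned}\|d(w^l)-d(v^l)\|&\le\tfrac12\|d(v^l)\|,\\ \sigma(w^l)&\le\sigma(v^l)+2\|d(v^l)\|^2,\\ \tau_l\sigma(v^l)&\le2(f_l-f_{l+1})+K\tau_l\|d(v^l)\|^2.\end{aligned} \tag{20}$$

*Then the following hold.*

*1) All the balls $B(v^l,2\sqrt{f_0})$ lie in $B(a,r)$, where*

$$r=C\big(R+\|v^*-a\|+\|v^0-a\|+(1+K)\sqrt{f_0}\big)$$

*and $C$ is an absolute constant.*

*2) If $f_l\to0$, then $\{v^l\}$ converges to a point of $S$.*

**Proof.** Translate so that $a=0$, and let $\beta(x)=b(x)^T(x-v^*)$. For $x\in\Omega$, condition (6) gives $n(x)^T(x-v^*)\le\sigma(x)$. Monotonicity gives $s(x)^T(x-v^*)\ge0$. Hence $p(d(x),x)^T(x-v^*)\le\sigma(x)$. By (10),

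$$d(x)^T(x-v^*)\le\tfrac65\sigma(x)-\tfrac67\eta\|d(x)\|\quad\text{if }\beta(x)\ge\eta\ge0. \tag{21}$$

Fix $l$ and drop the index. Write $d=d(v)$, $d'=d(w)$ and $h_l=\tau(\|d'\|+t\|d\|)$. Then $v^{l+1}-v=\tau(d'+td)$. By (20),

$$\|v^{l+1}-v\|\le h_l\le2\|d\|,\qquad\tau\|d\|\le2h_l.$$

Suppose that $\beta(v)\ge\eta$ and $\beta(w)\ge\eta$ for some $\eta\ge0$. Using (21) and then (20), we get

$$\begin{aligned}\|v^{l+1}-v^*\|^2-\|v-v^*\|^2&\le2\tau\big[d'^T(w-v^*)+t\,d^T(v-v^*)\big]+2\tau t\|d'\|\|d\|+h_l^2\\&\le\tfrac{12}5\tau\big[\tfrac32\sigma(v)+2\|d\|^2\big]-\eta h_l+3h_l\|d\|\\&\le8(f_l-f_{l+1})-h_l\big(\eta-K'\|d\|\big),\end{aligned}$$

where $K'=8K+13$. With $E_l=\|v^l-v^*\|^2+8f_l$, this reads

$$E_{l+1}\le E_l-h_l\big(\eta-K'\|d(v^l)\|\big). \tag{22}$$

*Part 1).* If $\|x-v^*\|\ge2(R+\|v^*\|)$, then

$$x^T(x-v^*)\ge\tfrac12\|x-v^*\|^2,\qquad \sqrt{R^2+\|x\|^2}\le\tfrac32\|x-v^*\|.$$

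For such $x$ we therefore have $\beta(x)\ge\|x-v^*\|/18$.

By (14), $\|d(v^l)\|\le2\sqrt{f_0}$, and so $\|w^l-v^l\|\le\sqrt{f_0}$. Let $M=2(R+\|v^*\|)+(36K'+1)\sqrt{f_0}$. If $\|v^l-v^*\|\ge M$, then (22) applies with $\eta=2K'\sqrt{f_0}$ and gives $E_{l+1}\le E_l$. Otherwise $\|v^{l+1}-v^*\|\le M+4\sqrt{f_0}$. By induction,

$$E_l\le\max\{E_0,\ (M+4\sqrt{f_0})^2+8f_0\},$$

which proves 1).

*Part 2).* The sequence is bounded, and its limit points lie in $S$ because $f$ is continuous. If $\sum h_l<\infty$, the sequence has finite length and converges.

Suppose that $\sum h_l=\infty$, and fix $\epsilon>0$. Every $x\in S$ satisfies $v^{*T}(x-v^*)\ge0$, so $\liminf v^{*T}(v^l-v^*)\ge0$. Also $w^l-v^l\to0$, and

$$x^T(x-v^*)=\|x-v^*\|^2+v^{*T}(x-v^*).$$

Hence there is $\eta>0$ such that $\beta(v^l)\ge\eta$ and $\beta(w^l)\ge\eta$ for all large $l$ with $\|v^l-v^*\|\ge\epsilon$. Since $d(v^l)\to0$, inequality (22) gives $E_{l+1}\le E_l-\eta h_l/2$ for all sufficiently large such $l$.

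As $\sum h_l=\infty$, we must have $\|v^l-v^*\|<\epsilon$ infinitely often. At any large index of this kind, $E_{l+1}\le5\epsilon^2$, because $h_l\to0$ and $f_l\to0$. At the other large indices $E_l$ does not increase. Thus $\limsup E_l\le5\epsilon^2$. Since $\epsilon$ is arbitrary, $v^l\to v^*$. □

We can now prove the convergence of the original iteration.

**Theorem 3.2** *Let $\Omega$ be closed and convex, let $s$ be monotone and Lipschitz on $\Omega$, and assume that $S\ne\emptyset$. Let $\phi$ be given by (4). Then, from any $v^0\in\Omega$, the sequence (3) converges to a solution of (1), and $f(v^l)=O(1/l)$.*

**Proof.** Let $L$ be the Lipschitz constant and $\Lambda=L+2+2\sqrt{f_0}/R$. Apply Proposition 3.4 with $w=v=v^l$, so that $q=(1-\tau)d$ and $v^+-w=\tau d$. Since the line search is exact,

$$f_l-f_{l+1}\ge\tau\sigma+\Gamma-\tfrac92\Lambda^2\tau^2\|d\|^2\quad\text{for every }\tau\in[0,1). \tag{23}$$

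The choice $\tau=\frac12$ gives $\sigma\le2(f_l-f_{l+1})+3\Lambda^2\|d\|^2$. So (20) holds with $t_l=0$ and $K=3\Lambda^2$.

Let $r$ be given by Proposition 3.5, and put $\rho=\rho(r)\ge\sqrt{f_0}$. For $\tau\le\frac12$, inequality (19) gives $\Gamma\ge\tau\|d\|^3/(4\rho)$. By (14), (15) and (23),

$$f_l-f_{l+1}\ge\frac{\tau f_l^{3/2}}{6\rho}-18\Lambda^2\tau^2f_l.$$

Take $\tau=\sqrt{f_l}/(216\Lambda^2\rho)$, which is at most $\frac12$. Then $f_l-f_{l+1}\ge f_l^2/(2592\Lambda^2\rho^2)$. Hence $1/f_l$ grows by at least $1/(2592\Lambda^2\rho^2)$ at each iteration, and

$$f_l\le2592\Lambda^2\rho^2/l.$$

Part 2) of Proposition 3.5 completes the proof. □

## 4 Further realizations of the descent framework

In this section we vary first the point $w$ and then the function $\phi$.

With $w=v$, the last term of (18) restricts the analysis to short steps. We now choose $w$ so that $v^+-w$ is a small multiple of $q-d(v)$, and the term before it absorbs it. This is a prediction step in the manner of Korpelevich (1976).

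**Algorithm A**

[step 1] [Initialization] Choose $v^0\in\Omega$. Set $l=0$ and $t=\frac12$.

[step 2] [Stopping condition] Let $v=v^l$ and $d=d(v)$. If $d=0$, stop.

[step 3] [Trial point] Set $w=v+td$, $\tau=t/(1+t)$ and $v^+=v+\tau(H(w)-v)$.

[step 4] [Test] With $\Gamma$ given by (17), check whether

$$\|d(w)-d\|\le\tfrac12\|d\|,\qquad f(w)\le f(v)+\|d\|^2,\qquad f(v^+)\le f(v)-\tau\sigma(v)-\Gamma. \tag{24}$$

If any of these fails, halve $t$ and go to step 3.

[step 5] [Update] Set $v^{l+1}=v^+$ and $l=l+1$. Go to step 2.

Each trial costs two evaluations of $s$ and two subproblems. The algorithm uses no derivative of $s$, no Lipschitz constant and no value of $\mu$.

**Proposition 4.1** *Let $v\in\Omega$, $f(v)\le F$ and $0<t\le\frac12$.*

*1) Let $L$ be a Lipschitz constant of $s$ on $\Omega\cap B(v,2\sqrt F)$, and put $\Lambda=L+2+3\sqrt F/R$. If $t\le1/(6\Lambda)$, then (24) holds.*

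*2) If (24) holds and $B(v,2\sqrt F)\subset B(a,r)$, then*

$$f(v)-f(v^+)\ge t\,\max\Big\{\frac{f(v)^{3/2}}{12\rho(r)},\ \frac{\min\{1,\mu\}}4f(v)\Big\}. \tag{25}$$

**Proof.** With $q=H(w)-v^+$, the definitions give

$$v^+=v+tq,\qquad q-d=\frac{d(w)-d}{1+t},\qquad v^+-w=t(q-d).$$

By (14), $\|d\|\le2\sqrt F$, so $w\in B(v,2\sqrt F)$. If the first test holds, then $\frac12\|d\|\le\|q\|\le\frac32\|d\|$. In that case $v^+\in B(v,2\sqrt F)$ and $\|d(w)\|\le3\sqrt F$.

1) By (16), $\|d(w)-d\|\le(2\Lambda+1)t\|d\|\le\frac12\|d\|$. This is the first test.

Apply (18) to the step from $v$ to $w$, that is, with the subproblem solved at $v$ and step length $t$. It gives $f(w)\le f(v)+\frac92\Lambda^2t^2\|d\|^2$. Since $\frac92\Lambda^2t^2\le\frac18$, the second test holds.

Now apply (18) to the step from $v$ to $v^+$. Its last two terms add up to $(\frac92\Lambda^2t^2-\frac14)\|q-d\|^2\le0$, which gives the third test.

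2) We have $\tau\ge\frac23t$ and $\tau/(1-\tau)=t$. The third test and (19) give

$$f(v)-f(v^+)\ge t\Big(\frac23\sigma(v)+\frac\mu4\|d\|^2+\frac{\|d\|^3}{8\rho(r)}\Big).$$

Now use (14) and (15), noting that $\rho(r)\ge r\ge\sqrt F$. □

**Theorem 4.1** *Let $\Omega$ be closed and convex, let $s$ be monotone and locally Lipschitz, and assume that $S\neq\emptyset$. Let $\phi$ be given by (4). Then, from any $v^0\in\Omega$, Algorithm A rejects only finitely many trials, decreases $f$ strictly at every iteration, and converges to a solution of (1). Moreover,*

$$f_l\le\Big(\frac{288\,\Lambda\,\rho(r)}{l}\Big)^2\quad(l\ge1),\qquad f_{l+1}\le\Big(1-\frac{\min\{1,\mu\}}{48\Lambda}\Big)f_l. \tag{26}$$

*Here $r$ is the radius of Proposition 3.5 for $K=0$, $L$ is a Lipschitz constant of $s$ on $\Omega\cap B(a,r)$, and $\Lambda=L+2+3\sqrt{f_0}/R$.*

**Proof.** By part 1) of Proposition 4.1, each iteration ends after finitely many trials. Since $\Gamma\ge0$, the third test shows that $f_l$ is nonincreasing and that $\tau\sigma(v^l)\le f_l-f_{l+1}$. The second test and (14) give $\sigma(w)\le\sigma(v)+2\|d\|^2$. Thus (20) holds with $K=0$, and all the balls $B(v^l,2\sqrt{f_0})$ lie in $B(a,r)$.

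Proposition 4.1 now applies at every iterate with $F=f_0$ and the same $\Lambda$. So $t$ is halved only when $t>1/(6\Lambda)$. It follows that $t\ge1/(12\Lambda)$ throughout, and that at most $\log_2(6\Lambda)$ trials are rejected.

Inequality (25) gives the second bound in (26), and also $f_l-f_{l+1}\ge f_l^{3/2}/(144\Lambda\rho(r))$. By the convexity of $x^{-1/2}$,

$$f_{l+1}^{-1/2}\ge f_l^{-1/2}+\tfrac12f_l^{-3/2}(f_l-f_{l+1})\ge f_l^{-1/2}+\frac1{288\Lambda\rho(r)}.$$

Summing gives the first bound in (26). Convergence follows from Proposition 3.5. □

When the parameters match the scale of the problem, the constants become absolute.

**Proposition 4.2** *Let $s$ be monotone and $L$-Lipschitz on $\Omega$, with $S\ne\emptyset$. Take $\alpha=1/L$, $a\in\Omega$, $R\ge\mathrm{dist}(a,S)$ and $v^0=H(a)$. Then Algorithm A rejects at most $C$ trials and satisfies*

$$f(v^l)\le\frac{CLR^2}{l^2},\qquad f(v^{l+1})\le\Big(1-\frac{\mu}{CL}\Big)f(v^l),$$

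*where $C$ is an absolute constant.*

**Proof.** After the scaling of Section 2 we have $\alpha=L=1$. Let $v^*$ be the solution nearest to $a$, so that $H(v^*)=v^*$ and $n(v^*)=s(v^*)$. Apply (16) with $x=v^*$, $x'=a$ and $\Lambda=3$. Since $n(a)^T(v^*-v^0)\ge0$, we obtain

$$\|v^0-v^*\|\le6R,\qquad s(v^*)^T(v^0-v^*)\le\tfrac92R^2.$$

For $u\in\Omega$ we have $s(v^*)^T(v^*-u)\le0$. Therefore

$$s(v^0)^T(v^0-u)-\phi(u,v^0)\le\tfrac92R^2+6R\|u-v^0\|-\tfrac14\|u-v^0\|^2\le41R^2.$$

Thus $f_0\le41R^2$. In Theorem 4.1 we then have $\Lambda\le23$, and $r$ and $\rho(r)$ are at most absolute multiples of $R$. Undoing the scaling multiplies $f$ by $L$, and the scaled modulus is $\mu/L$. □

The linear rate has the same order as that of the extragradient method (Tseng, 1995). The sublinear rate cannot be improved. Lower bounds of this order are due to Nemirovsky (1992) and Yoon and Ryu (2021), and we include a short proof in our notation.

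**Proposition 4.3** *Let $\Omega=R^m$ with $m\ge2N+2$, and take $a=0$ and $\alpha=1/L$. Consider a deterministic method that learns about $s$ only through $N$ evaluations and then returns a point $x$. There is an affine monotone $L$-Lipschitz mapping $s$, with a zero of norm $R$, for which*

$$f(x)\ge\frac{LR^2}{16(N+1)^2}.$$

**Proof.** Let $k=N+1$. For orthonormal vectors $e_1,\dots,e_k$ and $e_{k+1}=0$, set

$$s(v)=\frac L2\Big(\sum_{j=1}^k(e_j^Tv)(e_j-e_{j+1})-\frac R{\sqrt k}e_1\Big).$$

The sum is an orthogonal projection minus a shift of norm at most $1$ on the same subspace. So $s$ is monotone and $L$-Lipschitz. It vanishes at $(R/\sqrt k)\sum_je_j$.

Let $x_1,\dots,x_N$ be the queries and let $x_k=x$. Once $x_j$ is known, choose $e_j$ orthogonal to $x_1,\dots,x_j$ and to $e_1,\dots,e_{j-1}$. This is consistent, because $s(x_j)$ then depends only on $e_1,\dots,e_j$.

Since $e_k^Tx=0$, we get $(\sum_je_j)^Ts(x)=-LR/(2\sqrt k)$. Hence $\|s(x)\|\ge LR/(2k)$. The choice $u=x-\alpha s(x)/2$ in (2) gives $f(x)\ge\alpha\|s(x)\|^2/4$. □

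In network models $\Omega$ is often a product of sets, and one wants the subproblem to split accordingly. Partition the coordinates into $J$ blocks, and let $\phi$ be the sum of the functions (4) formed in each block. When every block is a single coordinate, the subproblem has a separable piecewise quadratic objective.

**Proposition 4.4** *Let $\Omega$ be compact, let $s$ be monotone and Lipschitz, and let $\phi$ be such a sum. Then $f(v^l)=O(1/l)$ for (3), and $f(v^l)=O(1/l^2)$ for Algorithm A. In both cases every limit point solves (1).*

**Proof.** Euler's relation, the two moduli of $p$, (11) and (12) all pass to the sum. Since $\sum_j\|d_j\|^3\ge\|d\|^3/\sqrt J$, inequality (13) holds with $\sqrt J\rho(r)$ in place of $\rho(r)$. Only (10) is lost, and it was used only in Proposition 3.5. The rate estimates need only the radius $r$ from that proposition, and compactness supplies one. □

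The separable form also yields an unconstrained formulation. We take a difference of two gap functions, as in the D-gap function of Peng (1997) and of Yamashita, Taji and Fukushima (1997). For that function, the stationarity theorem assumes a positive definite Jacobian. For complementarity problems, a merit function that needs only monotonicity is known (Geiger and Kanzow, 1996). The next result covers every closed convex set.

Let $\chi(d,v)=\sum_ib_i(v_i)|d_i|d_i$, where $b_i$ is the one-dimensional version of $b$. For $j=1,2$ and all $v\in R^m$, let $g_j(v)$ be the value of (2) with

$$\phi_j(u,v)=\tfrac j2\|u-v\|^2+\chi(u-v,v).$$

**Proposition 4.5** *Let $s$ be continuously differentiable and monotone on $R^m$. Then $g=g_1-g_2$ is nonnegative and continuously differentiable on $R^m$, and*

$$\nabla g(v)=0\iff g(v)=0\iff v\in S.$$

**Proof.** Let $d_j$ and $n_j$ correspond to $\phi_j$. By (6), $d_j=0$ if and only if $v\in S$. Inserting each maximizer in the other problem gives $\frac12\|d_2\|^2\le g\le\frac12\|d_1\|^2$. So $g\ge0$, its zero set is $S$, and $\nabla g=0$ on $S$.

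By (7), $\nabla g_j=n_j-\nabla s^Td_j-\nabla_v\chi(d_j,v)$, which is continuous. With $e=d_1-d_2$,

$$\nabla g^Te=(n_1-n_2)^Te-e^T\nabla s\,e-\sum_ib_i'(v_i)\big(|d_{1i}|d_{1i}-|d_{2i}|d_{2i}\big)e_i.$$

The first term is nonpositive by (6), and $e^T\nabla s\,e\ge0$. The sum is positive unless $e=0$, because $b_i'>0$ and $x\mapsto|x|x$ is strictly increasing. So $\nabla g=0$ forces $e=0$. In that case $\nabla g=n_1-n_2=-d_1$, whence $d_1=0$ and $v\in S$. □

## 5 An inexact variant

The subproblem for (4) is not a single projection, and in general it must be solved approximately. In this section $\Omega$ is compact and $s$ is monotone and $L$-Lipschitz. Let $F$ be an upper bound for $f$ on $\Omega$, put $\Lambda=L+2+3\sqrt F/R$, and fix $t\in(0,1/(6\Lambda)]$.

Given $v^l\in\Omega$, compute $\hat u,\hat z\in\Omega$ and the next iterate from

$$\begin{aligned}\|\hat u-H(v^l)\|&\le\epsilon_l,&\qquad \hat w&=v^l+t(\hat u-v^l),\\ \|\hat z-H(\hat w)\|&\le\epsilon_l,&\qquad v^{l+1}&=\frac{v^l+t\hat z}{1+t}.\end{aligned} \tag{27}$$

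**Proposition 5.1** *Let $\epsilon_l=\epsilon/(l+1)^3$ with $\epsilon>0$. Then (27) satisfies $f(v^l)=O(1/l^2)$, and every limit point solves (1). The first $N$ iterations can be carried out with $2N$ evaluations of $s$ and $O(N\log N)$ projections onto $\Omega$.*

**Proof.** Let $w$ and $v^+$ be the exact points of step 3 at $v^l$. Then $\|\hat w-w\|\le t\epsilon_l$, and (16) gives $\|\hat z-H(w)\|\le(1+2\Lambda t)\epsilon_l$. Hence $\|v^{l+1}-v^+\|\le\epsilon_l$.

On $\Omega$, the function $f$ is a maximum of uniformly Lipschitz functions, so it has a Lipschitz constant $G$. By Proposition 4.1 there is $\gamma>0$ such that

$$f_{l+1}\le f_l-\gamma f_l^{3/2}+\frac{G\epsilon}{(l+1)^3}.$$

Choose $M\ge\max\{F,2G\epsilon\}$ so large that $\gamma(M/2)^{3/2}\ge6M+G\epsilon$. We show by induction that $f_l\le M/l^2$, which is clear for $l=1$.

Case 1: $f_l\le M/(2(l+1)^2)$. Then $f_{l+1}\le M/(l+1)^2$, because $G\epsilon\le M/2$.

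Case 2: $f_l>M/(2(l+1)^2)$. Then

$$f_{l+1}\le\frac M{l^2}-\frac{6M}{(l+1)^3}\le\frac M{(l+1)^2}.$$

The claim about limit points follows from the continuity of $f$.

Each subproblem uses one value of $s$. As a minimization problem, it has a $\frac12$-strongly convex objective with a $2$-Lipschitz gradient. Projected gradient steps of length $\frac12$ therefore contract the distance to its solution by the factor $\frac34$. Since $\Omega$ is bounded, $O(\log(l+2))$ such steps reach the accuracy $\epsilon_l$. □

In this variant $f$ decreases only up to the error $G\epsilon_l$, and we do not claim convergence of the whole sequence.

## 6 Conclusion

The strict descent that Wu, Florian and Marcotte obtain from a positive definite Jacobian can be obtained from the proximity function instead. Condition (8) is necessary and sufficient for this. With the function (4), their iteration solves every solvable Lipschitz monotone problem on a closed convex set. One more subproblem per iteration gives the optimal order $O(1/l^2)$ while preserving descent.

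We have not tried to optimize the numerical constants, and the bound of Proposition 4.2 needs $L$ and an upper estimate of the distance to the solution set. We do not know whether the logarithmic factor in the number of projections can be removed while keeping a fixed merit function of the form (2).
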